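# The limiting normal cone to pointwise defined sets in Sobolev spaces

Claude

*Autonomous unpublished manuscript*

Mehlitz and Wachsmuth discovered that the limiting normal cone to a pointwise defined set in a Lebesgue space over a non-atomic measure is dense in the Clarke normal cone. We determine how much Sobolev regularity this effect tolerates. Let $1<p<\infty$ and let $\Omega$ be a bounded Lipschitz domain. For $0\le s<1/p$ and arbitrary closed pointwise constraints in $W^{s,p}(\Omega;\mathbb R^q)$, the limiting normal cone is generated by the Clarke subdifferential of the distance function. Hence it is convex and dense in the Clarke normal cone. For every $s\in[1/p,1]$, both properties fail in an example with $q=3$. If the constraint set is a fixed finite union of convex polyhedra, then for all $0<s\le1$ the strong limiting, limiting, and Clarke normal cones coincide, and we compute them. For complementarity constraints in these spaces, including $H^1(\Omega)$, M-stationarity therefore equals weak stationarity.

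**Keywords:** capacity, complementarity constraint, fractional Sobolev space, limiting normal cone, pointwise constraint

**MSC:** 49J53, 46E35, 90C33

## 1 Introduction

Optimal control problems with non-convex pointwise constraints often have no solution in a Lebesgue space, because the feasible set is not weakly sequentially closed. One remedy is to take the controls from a Sobolev space, see Clason et al. [2020]. This leads to sets

$$\mathbb K:=\{u\in W^{s,p}(\Omega;\mathbb R^q)\mid u(\omega)\in K(\omega)\text{ f.a.a. }\omega\in\Omega\}.$$

Here $p\in(1,\infty)$, $s\in[0,1]$, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, and the sets $K(\omega)\subset\mathbb R^q$ are closed. Optimality conditions are expressed through normal cones to $\mathbb K$.

The case $s=0$ is well understood. Consider a separable Lebesgue space over a non-atomic measure and a measurable map $K$ with derivable images. The main theorem of Mehlitz and Wachsmuth [2018] (Theorem 3.11 of the preprint) makes three assertions: the limiting normal cone to $\mathbb K$ is dense in the Clarke normal cone, it contains the convex hull of the pointwise limiting normal cone, and the Clarke normal cone can be computed pointwise. Mehlitz and Wachsmuth [2019] then computed the limiting normal cone and showed that it need not be closed. Related results for integral functionals are due to Giner [2017] and Giner and Penot [2018]. Evgeniev and Minkov [2026] proved the pointwise formula for the Clarke tangent cone for all complete σ-finite measures and separable Banach range spaces.

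These works rely on decomposability, that is, on gluing functions along arbitrary measurable sets. This is impossible for $s>0$. The closest result in Sobolev spaces known to us is that of Harder and Wachsmuth [2018]. They showed that the limiting normal cone to one particular set, the complementarity set of the obstacle problem in $H_0^1\times H^{-1}$, is large.

Our main result, Theorem 3.7, extends the three assertions to positive smoothness.

- If $sp<1$, the limiting normal cone is generated by the Clarke subdifferential of the distance function to $\mathbb K$. It is therefore convex and dense in the Clarke normal cone. Only closedness of the sets $K(\omega)$ is needed.
- Let $s>0$ and let $K$ be independent of $\omega$. If $sp\ge1$, assume also that nearby points of $K$ are joined by short curves in $K$. Then every $L^{p'}$-selection of the pointwise Clarke normal cone is even a *strong* limiting normal.
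- If $s>0$ and $K$ is a fixed finite union of convex polyhedra, density improves to equality, and the pointwise formula for the Clarke tangent cone holds with "quasi-everywhere" in place of "almost everywhere".

The bound $sp<1$ is sharp (Proposition 3.8). For $0<s<1/p$ and general $K$, neither equality of the cones nor a pointwise formula holds (Proposition 3.9). Our proof of the first statement also covers Lebesgue spaces over non-atomic measures, but we claim novelty only for $s>0$.

Section 2 fixes the notation and provides tools concerning distance functions, dyadic cubes, and polyhedra. Section 3 contains the main theorem and the two counterexamples. Section 4 treats complementarity constraints.

## 2 Notation and preliminary results

### 2.1 Notation

#### Basic notation

We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure. The open and closed Euclidean balls are $\mathbb U_\delta(y)$ and $\mathbb B_\delta(y)$, the unit vectors are $e_i$, and $\chi_M$ is the characteristic function of $M$. For a subset $A$ of a Banach space, $\operatorname{dist}_A$, $\overline{\operatorname{conv}}\,A$, $A^\circ$, and $A^\perp$ denote its distance function, closed convex hull, polar cone, and annihilator. Throughout, $p\in(1,\infty)$ and $1/p+1/p'=1$. The value of a constant $C$ may change from line to line.

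#### Variational analysis: tangent and normal cones

Let $A$ be a closed subset of a reflexive Banach space $X$, and let $\bar x\in A$. The Bouligand tangent cone is denoted by $\mathcal T_A(\bar x)$. The set $A$ is derivable if $\operatorname{dist}_A(x+tv)=o(t)$ as $t\searrow0$ for all $x\in A$ and $v\in\mathcal T_A(x)$. The Clarke tangent cone $\mathcal T^C_A(\bar x)$ consists of all $v$ such that, whenever $A\ni x_n\to\bar x$ and $t_n\searrow0$, there are $v_n\to v$ with $x_n+t_nv_n\in A$. It is a closed convex cone, and its polar is the Clarke normal cone $\mathcal N_A^C(\bar x)$.

The Fréchet normal cone is the convex cone

$$\widehat{\mathcal N}_A(\bar x):=\{\eta\in X^\star\mid\langle\eta,x-\bar x\rangle\le o(\|x-\bar x\|)\text{ as }A\ni x\to\bar x\}.$$

Consider sequences $\eta_n\in\widehat{\mathcal N}_A(x_n)$ with $A\ni x_n\to\bar x$. Their weak limits form the limiting normal cone $\mathcal N_A(\bar x)$, and their norm limits form the strong limiting normal cone $\mathcal N^S_A(\bar x)$. In particular, the graph of $\mathcal N_A^S$ is closed. Similarly, $\partial\operatorname{dist}_A(\bar x)$ consists of the weak limits of Fréchet subgradients of $\operatorname{dist}_A$ at points $x_n\to\bar x$. We write $\partial^C$ for the Clarke subdifferential. By [Mordukhovich, 2006, Theorems 1.97 and 3.57],

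$$\mathcal N^S_A(\bar x)\subset\mathcal N_A(\bar x)\subset\overline{\operatorname{conv}}\,\mathcal N_A(\bar x)=\mathcal N^C_A(\bar x),\qquad\mathcal T^C_A(\bar x)=\mathcal N_A(\bar x)^\circ,\tag{1}$$

$$\mathcal N_A(\bar x)=\bigcup_{\lambda>0}\lambda\,\partial\operatorname{dist}_A(\bar x),\qquad\partial^C\operatorname{dist}_A(\bar x)=\overline{\operatorname{conv}}\,\partial\operatorname{dist}_A(\bar x).\tag{2}$$

#### Sobolev spaces

Let $\Omega\subset\mathbb R^d$ be a bounded, connected, open set with Lipschitz boundary. After a translation and a dilation, we may assume $\Omega\subset(0,1)^d$. For $0<s\le1$, we use the norm $\|u\|_{W^{s,p}}^p:=\|u\|_{L^p}^p+[u]_{s,p}^p$, where $[u]_{1,p}:=\|\nabla u\|_{L^p}$ and

$$[u]_{s,p}^p:=\int_\Omega\int_\Omega\frac{|u(\omega)-u(\omega')|^p}{|\omega-\omega'|^{d+sp}}\,\mathrm d\omega'\,\mathrm d\omega\qquad\text{for }s<1.$$

We need some standard facts, see Di Nezza et al. [2012] and Tartar [2007]. The space $W^{s,p}$ is separable and reflexive, admits a bounded extension operator, and contains $C^\infty(\bar\Omega)$ as a dense subspace. The Lipschitz functions embed continuously into it. If $sp<1$, it contains the characteristic functions of balls. It embeds compactly and densely into $L^p$, so $L^{p'}$ embeds compactly and densely into its dual. Moreover, the following hold.

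**(S1)** If $\Psi$ is $L$-Lipschitz, then $[\Psi\circ u]_{s,p}\le L[u]_{s,p}$. For $s=1$, we have $|\nabla(\Psi\circ u)|\le L|\nabla u|\,\chi_{\{\Psi\circ u\ne0\}}$ a.e.

**(S2)** If $v\in W^{s,p}\cap L^\infty$, $0\le w_n\le1$, and $w_n\to0$ in $W^{s,p}$, then $w_nv\to0$ in $W^{s,p}$. This follows from the product rule and dominated convergence.

**(S3)** Let $s<1$ and $\kappa(t,u):=\inf_w\{\|u-w\|_{L^p}+t\|w\|_{W^{1,p}}\}$. For $u\in L^p$, the quantities $\|u\|^p_{W^{s,p}}$ and $\int_0^\infty t^{-sp-1}\kappa(t,u)^p\,\mathrm dt$ are equivalent.

A scalar function $\sigma$ is a multiplier of a function space $X$ if $u\mapsto\sigma u$ is bounded on $X$. In this case, $\langle\sigma\eta,u\rangle:=\langle\eta,\sigma u\rangle$ for $\eta\in X^\star$.

#### Capacity

For a relatively open set $O\subset\bar\Omega$, put

$$\operatorname{cap}(O):=\inf\{\|w\|_{W^{s,p}}^p\mid w\ge1\text{ a.e. on }O\cap\Omega\}.$$

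By (S1), one may require $0\le w\le1$. A property holds quasi-everywhere (q.e.) if it holds outside open sets of arbitrarily small capacity. A function on $\bar\Omega$ is quasi-continuous if there are open sets $O$ of arbitrarily small capacity such that its restriction to $\bar\Omega\setminus O$ is continuous.

Every element of $W^{s,p}$ has a quasi-continuous representative on $\bar\Omega$, which is used in all q.e. statements. A quasi-continuous function that vanishes a.e. on $\Omega$ vanishes q.e. on $\bar\Omega$. A convergent sequence in $W^{s,p}$ has a subsequence that converges q.e. to its limit. See Biegert [2008] for $s=1$ and Warma [2015] for $s<1$.

### 2.2 Preliminary results

#### Subgradients of distance functions

The first lemma is known, cf. Ngai and Théra [2001]. We include its short proof.

**Lemma 2.1.** *Let $A$ be a closed subset of a reflexive Banach space and let $\bar x\in A$. Every element of $\partial\operatorname{dist}_A(\bar x)$ is the weak limit of a sequence $\xi_n\in\widehat{\mathcal N}_A(a_n)$ with $A\ni a_n\to\bar x$ and $\|\xi_n\|\le2$.*

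*Proof.* Let $\eta$ be a Fréchet subgradient of $\operatorname{dist}_A$ at a point $x$, so that $\|\eta\|\le1$, and let $\varepsilon\in(0,1/3)$. It suffices to find $a\in A$ and $\xi\in\widehat{\mathcal N}_A(a)$ with $\|a-x\|\le\operatorname{dist}_A(x)+2\varepsilon$ and $\|\xi-\eta\|\le3\varepsilon$.

Choose $r\in(0,\varepsilon)$ such that

$$\langle\eta,z\rangle\le\operatorname{dist}_A(x+z)-\operatorname{dist}_A(x)+\varepsilon\|z\|\qquad\text{for }\|z\|\le r,$$

and $b\in A$ with $\|x-b\|\le\operatorname{dist}_A(x)+\varepsilon r/2$. For $a\in A$ with $\|a-b\|\le r$, we have $\operatorname{dist}_A(x+a-b)\le\|x-b\|$, and hence

$$f(a):=\varepsilon\|a-b\|-\langle\eta,a-b\rangle\ge f(b)-\varepsilon r/2.$$

Ekeland's principle gives $a_0\in A$ with $\|a_0-b\|\le r/2$ which locally minimizes $f+\varepsilon\|\cdot-a_0\|$ over $A$. All Fréchet subgradients of this Lipschitz function lie within $2\varepsilon$ of $-\eta$. The fuzzy sum rule [Mordukhovich, 2006, Theorem 2.33] now gives $a\in A$ with $\|a-a_0\|\le\varepsilon$ and $\xi\in\widehat{\mathcal N}_A(a)$ with $\|\xi-\eta\|\le3\varepsilon$. □

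#### Dyadic cubes

In this paragraph, $0<s<1/p$ and $X:=W^{s,p}(\Omega;\mathbb R^q)$. Let $\mathcal D_j$, $j\ge0$, be the partition of $[0,1)^d$ into half-open cubes of side length $2^{-j}$. A step function of level $j$ is a function that is constant on each of these cubes. Let $E_j$ be the associated averaging operator, and put $\Delta_0:=E_0$ and $\Delta_j:=E_j-E_{j-1}$. For all $u\in L^p((0,1)^d;\mathbb R^q)$, one has

$$C^{-1}\|u\|_{W^{s,p}}^p\le\sum_{j\ge0}2^{jsp}\|\Delta_ju\|_{L^p}^p\le C\|u\|_{W^{s,p}}^p.\tag{3}$$

This is [Bourgain et al., 2000, Theorem A.1], which goes back to Bourdaud [1995]. We need a dual version.

**Lemma 2.2.** *Scalar step functions are multipliers of $X$. For $\eta\in X^\star$ and a dyadic cube $Q$, let $\eta(Q):=(\langle\eta,\chi_{Q\cap\Omega}\,e_i\rangle)_{i=1}^q\in\mathbb R^q$. With $\gamma:=2^{p'(d/p-s)}>1$, the formula*

$$\|\eta\|_\diamond^{p'}:=\sum_{j\ge0}\gamma^j\sum_{Q\in\mathcal D_j}|\eta(Q)|^{p'}\tag{4}$$

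*defines an equivalent norm on $X^\star$.*

*Proof.* First let $\Omega=(0,1)^d$. If $\sigma$ is a step function of level $k$, then $\Delta_j(\sigma u)=\sigma\Delta_ju$ for $j>k$. By (3), $\sigma$ is a multiplier.

Put $\eta_j:=\sum_{Q\in\mathcal D_j}|Q|^{-1}\chi_Q\,\eta(Q)$. Then $\|\eta\|_\diamond^{p'}=\sum_j2^{-jsp'}\|\eta_j\|_{L^{p'}}^{p'}$, and $\langle\eta,f\rangle=\int\eta_j\cdot f$ for step functions $f$ of level $j$. By (3), the series $u=\sum_j\Delta_ju$ converges in $X$. Hölder's inequality gives

$$\langle\eta,u\rangle=\sum_j\int\eta_j\cdot\Delta_ju\le C\|\eta\|_\diamond\|u\|_X.$$

Conversely, let $u=\sum_jf_j$ be a finite sum of step functions $f_j$ of level $j$. Then

$$2^{is}\|\Delta_iu\|_{L^p}\le2\sum_{j\ge i}2^{-(j-i)s}\,2^{js}\|f_j\|_{L^p}.$$

Young's convolution inequality and (3) yield

$$\sum_j\int\eta_j\cdot f_j=\langle\eta,u\rangle\le C\|\eta\|_{X^\star}\Big(\sum_j2^{jsp}\|f_j\|_{L^p}^p\Big)^{1/p}.$$

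Taking the supremum over the $f_j$ shows $\|\eta\|_\diamond\le C\|\eta\|_{X^\star}$.

For general $\Omega$, the restriction operator $R$ from the unit cube to $\Omega$ has a bounded right inverse $J$. Thus $u\mapsto\sigma u=R(\sigma Ju)$ is bounded, and $R^\star$ is an isomorphism onto its range. Since $\eta(Q)=(R^\star\eta)(Q)$, the claim follows. □

We split the sum in (4) as

$$\|\eta\|_\diamond^{p'}=\mathsf h_k(\eta)+\mathsf t_k(\eta),$$

where the head $\mathsf h_k$ collects the levels $j<k$ and the tail $\mathsf t_k$ the levels $j\ge k$. The head is a finite sum and is therefore weakly continuous.

The next lemma will replace Lyapunov's convexity theorem. Its proof uses the rounding method of Beck and Fiala [1981] and Bárány and Grinberg [1981].

**Lemma 2.3.** *For every $\zeta\in X^\star$, there are step functions $\sigma_k$ of level $k$ with values in $\{-1,1\}$ such that $\sigma_k\zeta\to0$ in the norm of $X^\star$.*

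*Proof.* Fix $k\ge1$. Attach to each $P\in\mathcal D_k$ a variable $x_P\in[-1,1]$ with initial value $0$, and call $P$ free if $|x_P|<1$. We visit the cubes $Q$ of the levels $k-1,\dots,0$, in this order. If $Q$ contains more than $q$ free cubes, their vectors $\zeta(P)$ are linearly dependent. We can then move their variables, keeping $\sum_{P\subset Q}x_P\zeta(P)$ fixed, until one of them reaches $\pm1$. We repeat this until $Q$ contains at most $q$ free cubes.

Every cube visited before $Q$ is contained in $Q$ or disjoint from it. Hence $\sum_{P\subset Q}x_P\zeta(P)=0$ at the end of the visit to $Q$, and at most $q$ variables in this sum change later. After the last visit, we set all variables that are still free to $1$ and put $\sigma_k:=\sum_Px_P\chi_P$. Then

$$|(\sigma_k\zeta)(Q)|\le2q\max\{|\zeta(P)|\mid P\in\mathcal D_k,\ P\subset Q\}$$

for every $Q$ of level less than $k$. Consequently,

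$$\mathsf h_k(\sigma_k\zeta)\le(2q)^{p'}\sum_{j<k}\gamma^j\sum_{P\in\mathcal D_k}|\zeta(P)|^{p'}\le\frac{(2q)^{p'}}{\gamma-1}\,\mathsf t_k(\zeta).$$

Since $\mathsf t_k(\sigma_k\zeta)=\mathsf t_k(\zeta)\to0$, we obtain $\|\sigma_k\zeta\|_\diamond\to0$. □

#### Polyhedral sets

We construct maps that collapse neighborhoods of several polyhedra at once. They are similar in purpose to Almgren's almost-projections, see De Lellis and Spadaro [2014].

**Lemma 2.4.** *Let $P_1,\dots,P_m\subset\mathbb R^q$ be non-empty convex polyhedra. For all small $\varepsilon>0$, there are Lipschitz maps $\Psi_\varepsilon\colon\mathbb R^q\to\mathbb R^q$ with the following properties.*

1. *If $\operatorname{dist}_{P_i}(y)<\varepsilon$, then $\Psi_\varepsilon(y)\in P_i$.*
2. *For $0<s\le1$ and $u\in W^{s,p}(\Omega;\mathbb R^q)$, we have $\Psi_\varepsilon\circ u\to u$ in $W^{s,p}$ as $\varepsilon\searrow0$.*

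*Proof.* For $I\subset\{1,\dots,m\}$, let $P_I:=\bigcap_{i\in I}P_i$, with $P_\varnothing:=\mathbb R^q$. If $P_I$ is empty, Farkas' lemma gives $\inf_y\max_{i\in I}\operatorname{dist}_{P_i}(y)>0$. Otherwise, let $\pi_I$ be the metric projection onto $P_I$. The error bound of Hoffman [1952] provides a constant $M$ with $|\pi_I(y)-y|\le M\max_{i\in I}\operatorname{dist}_{P_i}(y)$ for all such $I$ and all $y$.

Put $I(t,y):=\{i\mid\operatorname{dist}_{P_i}(y)<t\}$. For small $t$, the set $P_{I(t,y)}$ is non-empty for every $y$. For small $\varepsilon$, we can thus define

$$\Psi_\varepsilon(y):=\frac1\varepsilon\int_\varepsilon^{2\varepsilon}\pi_{I(t,y)}(y)\,\mathrm dt,\qquad R_\varepsilon(y):=\Psi_\varepsilon(y)-y.$$

If $\operatorname{dist}_{P_i}(y)<\varepsilon$, the integrand lies in the convex set $P_i$. This proves the first property.

For $t\le2\varepsilon$, we have $|\pi_{I(t,y)}(y)-y|\le2M\varepsilon$. The maps $\pi_I-\mathrm{id}$ are non-expansive, and $I(t,y)=I(t,y')$ except for $t$ in a set of measure at most $m|y-y'|$. Hence $|R_\varepsilon|\le2M\varepsilon$, and $R_\varepsilon$ is $(1+4Mm)$-Lipschitz. For fixed $y$ and small $t$, we have $I(t,y)=\{i\mid y\in P_i\}$. Thus $R_\varepsilon(y)=0$ for all sufficiently small $\varepsilon$. By (S1) and dominated convergence, $R_\varepsilon\circ u\to0$ in $W^{s,p}$. □

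For a closed set $K\subset\mathbb R^q$ and $\delta>0$, we introduce the closed set

$$\Gamma_\delta:=\{(y,a)\in K\times\mathbb R^q\mid a\in\mathcal T^C_K(y')\text{ for all }y'\in K\cap\mathbb U_\delta(y)\}.$$

The following facts on polyhedral sets are standard.

**Lemma 2.5.** *Let $K\ne\varnothing$ be a finite union of convex polyhedra. There are non-empty convex polyhedra $P_1,\dots,P_m$ with union $K$ and convex polyhedral cones $N_1,\dots,N_m$ such that*

$$\mathcal T^C_K(y)=\bigcap_{i:\,y\in P_i}N_i^\circ\qquad\text{for all }y\in K.\tag{5}$$

*In particular, $\mathcal T^C_K(y)\subset\mathcal T^C_K(y')$ for all $y'\in K$ near $y$. Moreover, if $(y,a)\in\Gamma_\delta$, $t\ge0$, and $t|a|<\delta$, then $y+ta\in K$.*

*Proof.* Partition $\mathbb R^q$ into cells according to the signs of the finitely many affine functions that describe the pieces of $K$. Then $K$ is a union of cells $C_1,\dots,C_m$, whose closures $P_i$ are convex polyhedra. Near $y\in K$, the set $K$ agrees with $y+\mathcal T_K(y)$. Here $\mathcal T_K(y)$ is a finite union of convex polyhedral cones and depends only on the cell of $y$. Thus $\widehat{\mathcal N}_K$ equals a fixed convex polyhedral cone $N_i$ on $C_i$. It follows that $\mathcal N_K(y)=\bigcup_{i:\,y\in P_i}N_i$, and (1) gives (5). Points near $y$ lie only in those $P_i$ that contain $y$, which gives the second assertion.

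For the last assertion, let $a\ne0$ and $t_0:=\sup\{t\mid y+[0,t]a\subset K\}$. If $t_0|a|<\delta$, then $a\in\mathcal T^C_K(y+t_0a)\subset\mathcal T_K(y+t_0a)$. The segment can then be prolonged within $K$, a contradiction. □

## 3 Variational geometry of pointwise defined sets in Sobolev spaces

The following setting is in force for the whole section.

**Assumption 3.1.** *Either $0<s\le1$ and $X:=W^{s,p}(\Omega;\mathbb R^q)$ with $\Omega$ as in Section 2.1, or $s=0$ and $X:=L^p(\mathfrak m;\mathbb R^q)$ is a separable Lebesgue space over a complete, σ-finite, non-atomic measure space $(\Omega,\Sigma,\mathfrak m)$. The map $K\colon\Omega\rightrightarrows\mathbb R^q$ has closed images, and $\bar u$ is a point of the closed set*

$$\mathbb K:=\{u\in X\mid u(\omega)\in K(\omega)\text{ f.a.a. }\omega\in\Omega\}.$$

If the map $K$ is constant, we denote its value by $K$ as well. We start by gluing Fréchet normals.

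**Lemma 3.2.** *Let $\sigma\colon\Omega\to\{-1,1\}$ be a multiplier of $X$ and put $\chi^\pm:=(1\pm\sigma)/2$. If $u^\pm\in\mathbb K$ and $\eta^\pm\in\widehat{\mathcal N}_{\mathbb K}(u^\pm)$, then*

$$\chi^+\eta^++\chi^-\eta^-\in\widehat{\mathcal N}_{\mathbb K}(\chi^+u^++\chi^-u^-).$$

*Proof.* Put $u:=\chi^+u^++\chi^-u^-\in\mathbb K$. For $u'\in\mathbb K$, the functions $u^\pm+\chi^\pm(u'-u)=\chi^\pm u'+\chi^\mp u^\pm$ belong to $\mathbb K$. Since $\chi^\pm$ are multipliers, we get $\langle\eta^\pm,\chi^\pm(u'-u)\rangle\le o(\|u'-u\|_X)$. Adding these two estimates proves the claim. □

The multiplier norms of the signs in Lemma 2.3 need not stay bounded. We therefore have to control the size of the glued normals separately, and the norm (4) is suited to this. For $s=0$, let $\|\cdot\|_\diamond$ be the norm of $L^{p'}$.

**Lemma 3.3.** *Let $sp<1$. Denote by $D$ the set of weak limits of sequences $\eta_n\in\widehat{\mathcal N}_{\mathbb K}(u_n)$ with $\mathbb K\ni u_n\to\bar u$ and $\limsup_n\|\eta_n\|_\diamond\le1$. Then $D$ is closed and convex. If $s>0$, the cone $\mathcal N^S_{\mathbb K}(\bar u)$ is convex as well.*

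*Proof.* Let $\{x_i\}$ be dense in the unit ball of $X$. The norm $\varrho(\xi):=\sum_{i\ge1}2^{-i}|\langle\xi,x_i\rangle|$ induces the weak topology on bounded subsets of $X^\star$. Hence $\eta\in D$ if and only if, for every $\varepsilon>0$, there are $u\in\mathbb K$ and $\xi\in\widehat{\mathcal N}_{\mathbb K}(u)$ with

$$\|u-\bar u\|_X<\varepsilon,\qquad\varrho(\xi-\eta)<\varepsilon,\qquad\|\xi\|_\diamond^{p'}<1+\varepsilon.\tag{6}$$

This shows that $D$ is closed. It remains to show that $D$ contains midpoints.

Let $\eta^\pm\in D$, with associated sequences $u_n^\pm$ and $\eta_n^\pm$. Put $\eta:=(\eta^++\eta^-)/2$ and $\zeta:=(\eta^+-\eta^-)/2$, and define $\eta_n$ and $\zeta_n$ likewise. If $s>0$, take $\sigma_k$ from Lemma 2.3. If $s=0$, Lyapunov's convexity theorem gives measurable functions $\sigma_k\colon\Omega\to\{-1,1\}$ with $\langle\sigma_k\zeta,x_i\rangle=0$ for $i\le k$. In that case we put $\mathsf h_k:=0$ and $\mathsf t_k:=\|\cdot\|_\diamond^{p'}$. In both cases, $\varrho(\sigma_k\zeta)\to0$.

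Fix $k$. By Lemma 3.2, applied to $\sigma_k$ and to $-\sigma_k$, both functionals $\eta_n\pm\sigma_k\zeta_n$ are Fréchet normals at points that converge to $\bar u$ as $n\to\infty$. Their weak limits are $\eta\pm\sigma_k\zeta$. On each dyadic cube of level at least $k$ (at each point, if $s=0$), one of them agrees with $\eta_n^+$ and the other with $\eta_n^-$. Therefore

$$\sum_\pm\mathsf t_k(\eta_n\pm\sigma_k\zeta_n)=\sum_\pm\mathsf t_k(\eta_n^\pm).$$

Since $\mathsf h_k$ is weakly continuous, it follows that

$$\limsup_{n\to\infty}\sum_\pm\|\eta_n\pm\sigma_k\zeta_n\|_\diamond^{p'}\le2+r_k,\qquad r_k:=\sum_\pm\big(\mathsf h_k(\eta\pm\sigma_k\zeta)-\mathsf h_k(\eta^\pm)\big).$$

For $s=0$, we have $r_k=0$. For $s>0$, we use $\mathsf h_k\le\|\cdot\|_\diamond^{p'}$, $\|\sigma_k\zeta\|_\diamond\to0$, and the convexity of $\|\cdot\|_\diamond^{p'}$ to obtain

$$\limsup_{k\to\infty}r_k\le2\|\eta\|_\diamond^{p'}-\|\eta^+\|_\diamond^{p'}-\|\eta^-\|_\diamond^{p'}\le0.$$

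Given $\varepsilon>0$, choose $k$ with $r_k<\varepsilon$ and $\varrho(\sigma_k\zeta)<\varepsilon$. For large $n$, at least one of the two normals $\eta_n\pm\sigma_k\zeta_n$, together with its base point, satisfies (6). Thus $\eta\in D$.

Finally, let $s>0$ and $\eta^\pm\in\mathcal N^S_{\mathbb K}(\bar u)$. The same gluing, applied to norm convergent sequences, gives $\eta+\sigma_k\zeta\in\mathcal N^S_{\mathbb K}(\bar u)$ for every $k$. This cone is closed, so it contains $\eta$ and is convex. □

Next, we relate normals to $\mathbb K$ and normals to a constant set $K$. We call $K$ *locally rectifiably connected* if, whenever $y_n\to y$ in $K$, there are for large $n$ Lipschitz curves $c_n\colon[0,1]\to K$ from $y$ to $y_n$ whose Lipschitz constants tend to zero. Finite unions of closed convex sets have this property, since one can use segments.

**Lemma 3.4.** *Let $s>0$, let $K$ be constant, and let $u\in\mathbb K$.*

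1. *If $u=y\in K$ a.e. on a measurable set $B\subset\Omega$ and $\xi\in\widehat{\mathcal N}_K(y)$, then $\chi_B\,\xi\in\widehat{\mathcal N}_{\mathbb K}(u)$.*
2. *Suppose that $sp<1$ or that $K$ is locally rectifiably connected. Let $\mathbb U_{2r}(\omega_l)\subset\Omega$ be finitely many disjoint balls, let $u=y_l\in K$ a.e. on $\mathbb U_{2r}(\omega_l)$, and let $\xi_l\in\mathcal N_K(y_l)$. Then $\sum_l\chi_{\mathbb U_r(\omega_l)}\,\xi_l\in\mathcal N^S_{\mathbb K}(u)$.*

*Proof.* For every $\varepsilon>0$, there is $C_\varepsilon$ with $\xi\cdot(y'-y)\le\varepsilon|y'-y|+C_\varepsilon|y'-y|^p$ for all $y'\in K$. Hence

$$\langle\chi_B\,\xi,u'-u\rangle\le\varepsilon\|u'-u\|_{L^1}+C_\varepsilon\|u'-u\|_{L^p}^p\qquad\text{for }u'\in\mathbb K.$$

Since $p>1$, the first assertion follows.

For the second, choose $K\ni y_{l,n}\to y_l$ and $\widehat{\mathcal N}_K(y_{l,n})\ni\xi_{l,n}\to\xi_l$. If $sp<1$, put

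$$u_n:=u+\sum_l\chi_{\mathbb U_r(\omega_l)}(y_{l,n}-y_l).$$

Otherwise, take curves $c_{l,n}$ from $y_l$ to $y_{l,n}$ as in the definition above, and functions $\psi_l\in C_c^\infty(\mathbb U_{2r}(\omega_l))$ with values in $[0,1]$ that equal $1$ on $\mathbb U_r(\omega_l)$. Put

$$u_n:=u+\sum_l(c_{l,n}\circ\psi_l-y_l).$$

In both cases, $\mathbb K\ni u_n\to u$ and $u_n=y_{l,n}$ a.e. on $\mathbb U_r(\omega_l)$. By the first assertion, $\sum_l\chi_{\mathbb U_r(\omega_l)}\,\xi_{l,n}\in\widehat{\mathcal N}_{\mathbb K}(u_n)$. These functionals converge in norm to the required limit. □

For $s>0$, constant $K$, and $u\in\mathbb K$, the function $\operatorname{dist}_K\circ u$ vanishes a.e., and hence q.e. We can thus define the closed convex cones

$$\begin{aligned}\mathbb T_{\mathrm{ae}}(u)&:=\{v\in X\mid v(\omega)\in\mathcal T^C_K(u(\omega))\text{ a.e. on }\Omega\},\\ \mathbb T_{\mathrm{qe}}(u)&:=\{v\in X\mid v(\omega)\in\mathcal T^C_K(u(\omega))\text{ q.e. on }\bar\Omega\}.\end{aligned}$$

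To apply Lemma 3.4, we make $u$ constant on many small balls without leaving $\mathbb K$. We do this with a variant of the opening technique of Brezis and Li [2001]. For opening in fractional spaces, see also Detaille [2023].

**Lemma 3.5.** *Let $s>0$ and let $K$ be constant. Suppose that $sp<1$ or that $K$ is locally rectifiably connected. Then $\mathbb T_{\mathrm{ae}}(u)^\circ\subset\mathcal N^S_{\mathbb K}(u)$ for all $u\in\mathbb K$.*

*Proof.* Let $\mathbb G$ be the convex cone of all finite sums $\eta=\sum_{i=1}^m\eta^i$ of bounded measurable functions with $\eta^i(\omega)\in\mathcal N_K(u(\omega))$ a.e. The map $\omega\mapsto\mathcal N_K(u(\omega))\cap\mathbb B_1(0)$ is measurable, because $\mathcal N_K$ has a closed graph. It therefore has a pointwise dense sequence of measurable selections $f_j$. Testing $v\in\mathbb G^\circ$ with $\chi_Bf_j$ for all measurable $B$ shows $f_j\cdot v\le0$ a.e. By (1), $v\in\mathbb T_{\mathrm{ae}}(u)$. Hence $\mathbb T_{\mathrm{ae}}(u)^\circ\subset\mathbb G^{\circ\circ}=\operatorname{cl}\mathbb G$, and it suffices to prove $\mathbb G\subset\mathcal N^S_{\mathbb K}(u)$.

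Fix $\eta=\sum_{i=1}^m\eta^i\in\mathbb G$. We choose Borel representatives such that $u(\omega)\in K$ and $\eta^i(\omega)\in\mathcal N_K(u(\omega))$ everywhere on $\Omega$, with $\eta^i$ bounded. We extend $\eta^i$ by zero.

*Step 1: Opening.* Let $\theta\in(0,1/8)$, let $h>0$ be small, and put $\rho:=\theta h$. In this proof, $Q$ runs through the cubes $h(z+(0,1)^d)$, $z\in\mathbb Z^d$, that are contained in $\Omega$. Let $\frac12Q$ be the concentric cube of side length $h/2$. Let $a=(a_Q)$ be uniformly distributed in $\prod_Q\frac12Q$, and write $\mathbb E$ for the expectation. Note that $\mathbb B_{2\rho}(a_Q)\subset Q$.

Fix a smooth function $g\colon\mathbb R^d\to[0,1]$ with $g=0$ on $\mathbb B_1(0)$ and $g=1$ outside $\mathbb U_2(0)$. Define $\phi_a\colon\Omega\to\Omega$ by

$$\phi_a(\omega):=a_Q+g\big((\omega-a_Q)/\rho\big)(\omega-a_Q)\qquad\text{for }\omega\in Q,$$

and by $\phi_a(\omega):=\omega$ elsewhere. This map is smooth, and its derivative is bounded independently of $a$, $\theta$, and $h$. It equals $a_Q$ on $\mathbb B_\rho(a_Q)$ and is the identity outside $B_a:=\bigcup_Q\mathbb U_{2\rho}(a_Q)$. For every Borel function $f\ge0$, Fubini's theorem gives

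$$\mathbb E\int_{B_a}(f\circ\phi_a+f)=\sum_Q\int_{\mathbb U_{2\rho}(0)}\frac{2^d}{h^d}\int_{\frac12Q}\big(f(b+g(z/\rho)z)+f(b+z)\big)\,\mathrm db\,\mathrm dz\le C\theta^d\int_\Omega f.$$

Put $S_aw:=w\circ\phi_a-w$. The last estimate yields

$$\mathbb E\|S_aw\|_Y^p\le C\theta^d\|w\|_Y^p\qquad\text{for all }w\in Y\tag{7}$$

with $Y=L^p$, where $C$ is independent of $\theta$ and $h$. By the chain rule, (7) also holds with $Y=W^{1,p}$ for smooth $w$, and then for all $w$ by density. Since $S_a$ is linear, these two cases imply $\mathbb E\,\kappa(t,S_aw)^p\le C\theta^d\kappa(t,w)^p$ for every $t>0$. By (S3) and Fubini's theorem, (7) holds with $Y=X$.

*Step 2: Choice of the centers.* The quantity

$$\beta(a):=\sum_{i,Q}\int_Q|\eta^i(a_Q)-\eta^i(\omega)|\,\mathrm d\omega$$

satisfies

$$\mathbb E\beta\le4^d\sum_i\sup_{|z|\le\sqrt d\,h}\|\eta^i(\cdot+z)-\eta^i\|_{L^1(\mathbb R^d)}\to0\qquad\text{as }h\to0.$$

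By Markov's inequality, we can choose $a$, depending on $\theta$ and $h$, such that

$$\|u\circ\phi_a-u\|_X^p\le3C\theta^d\|u\|_X^p\qquad\text{and}\qquad\beta(a)\le3\,\mathbb E\beta.\tag{8}$$

The function $u\circ\phi_a$ belongs to $\mathbb K$ and equals $u(a_Q)$ on $\mathbb B_\rho(a_Q)$.

*Step 3: The normals.* Fix $m$ disjoint balls $\mathbb U_{2r}(z_i)\subset\mathbb U_1(0)$ and put $B_{Q,i}:=\mathbb U_{\rho r}(a_Q+\rho z_i)$. Lemma 3.4 shows that

$$\eta_h:=\sum_{i,Q}\frac{|Q|}{|B_{Q,i}|}\,\chi_{B_{Q,i}}\,\eta^i(a_Q)\in\mathcal N^S_{\mathbb K}(u\circ\phi_a).$$

Keep $\theta$ fixed and let $h\to0$. The functions $\eta_h$ are bounded in $L^\infty$. Let $\varphi\in C(\bar\Omega;\mathbb R^q)$. Since $\varphi$ is uniformly continuous, $\beta(a)\to0$, and $|\Omega\setminus\bigcup Q|\to0$, we have

$$\int_\Omega\eta_h\cdot\varphi=\sum_{i,Q}\int_Q\eta^i(a_Q)\cdot\varphi+o(1)=\int_\Omega\eta\cdot\varphi+o(1).$$

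Thus $\eta_h\rightharpoonup\eta$ in $L^{p'}$, and $\eta_h\to\eta$ in $X^\star$ by the compact embedding.

For each $\theta$, choose $h$ with $\|\eta_h-\eta\|_{X^\star}\le\theta$. Letting $\theta\to0$ and using (8) and the closed graph of $\mathcal N^S_{\mathbb K}$, we obtain $\eta\in\mathcal N^S_{\mathbb K}(u)$. □

For polyhedral constraints, we also need a supply of Clarke tangents.

**Lemma 3.6.** *Let $s>0$ and let $K$ be a constant finite union of convex polyhedra. Then $\mathbb T_{\mathrm{qe}}(\bar u)\subset\mathcal T^C_{\mathbb K}(\bar u)$.*

*Proof.* *Step 1.* Let $v\in X$ be bounded, with $(\bar u,v)\in\Gamma_\delta$ a.e. for some $\delta>0$. Given $\mathbb K\ni u_n\to\bar u$ and $t_n\searrow0$, put

$$w_n:=\min\{1,2|u_n-\bar u|/\delta\},\qquad v_n:=(1-w_n)v.$$

By (S1) and (S2), $v_n\to v$ in $X$. Wherever $v_n\ne0$, we have $|u_n-\bar u|<\delta/2$. Hence $(u_n,v_n)\in\Gamma_{\delta/2}$ a.e. Lemma 2.5 gives $u_n+t_nv_n\in\mathbb K$ as soon as $t_n\|v\|_{L^\infty}<\delta/2$. Thus $v\in\mathcal T^C_{\mathbb K}(\bar u)$.

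*Step 2.* Let $v\in\mathbb T_{\mathrm{qe}}(\bar u)$ be bounded. By (5), the cones $\mathcal T^C_K(y)$, $y\in K$, form a finite family of convex polyhedra. Let $\Phi_\varepsilon$ be the maps from Lemma 2.4 for this family, and put $v_\varepsilon:=\Phi_\varepsilon\circ v$. Since $v_\varepsilon\to v$, it suffices to show $v_\varepsilon\in\mathcal T^C_{\mathbb K}(\bar u)$ for fixed $\varepsilon$.

For $n\in\mathbb N$, choose a relatively open set $O_n$ with $\operatorname{cap}(O_n)<1/n$ such that, on the compact set $F_n:=\bar\Omega\setminus O_n$, the functions $\bar u$ and $v$ are continuous and satisfy $\bar u\in K$ and $v\in\mathcal T^C_K(\bar u)$ everywhere. We claim that $(\bar u,v_\varepsilon)\in\Gamma_{\delta_n}$ on $F_n$ for some $\delta_n>0$.

If not, there are $\omega_j\to\omega$ in $F_n$ and $K\ni y_j\to\bar u(\omega)$ with $v_\varepsilon(\omega_j)\notin\mathcal T^C_K(y_j)$. For large $j$, we have $|v(\omega_j)-v(\omega)|<\varepsilon$. Lemmas 2.4 and 2.5 then give

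$$v_\varepsilon(\omega_j)\in\mathcal T^C_K(\bar u(\omega))\subset\mathcal T^C_K(y_j).$$

This contradiction proves the claim.

Now choose $w_n\to0$ in $W^{s,p}(\Omega)$ with $0\le w_n\le1$ and $w_n=1$ a.e. on $O_n\cap\Omega$. Step 1 applies to $(1-w_n)v_\varepsilon$, and these functions converge to $v_\varepsilon$ by (S2). Hence $v_\varepsilon\in\mathcal T^C_{\mathbb K}(\bar u)$.

*Step 3.* For arbitrary $v\in\mathbb T_{\mathrm{qe}}(\bar u)$, the truncations $v/\max\{1,|v|/n\}$ are bounded elements of $\mathbb T_{\mathrm{qe}}(\bar u)$. They are bounded in $X$ by (S1) and converge to $v$ in $L^p$, hence weakly in $X$. The cone $\mathcal T^C_{\mathbb K}(\bar u)$ is closed and convex, so it contains $v$. □

The main result follows by combining these lemmas.

**Theorem 3.7.** *Let Assumption 3.1 hold.*

**(a)** *If $sp<1$, then*

$$\mathcal N_{\mathbb K}(\bar u)=\bigcup_{\lambda>0}\lambda\,\partial^C\operatorname{dist}_{\mathbb K}(\bar u).$$

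*In particular, $\mathcal N_{\mathbb K}(\bar u)$ is convex and $\operatorname{cl}\mathcal N_{\mathbb K}(\bar u)=\mathcal N^C_{\mathbb K}(\bar u)$. If, in addition, $s>0$, then $\mathcal N^S_{\mathbb K}(\bar u)$ is convex as well.*

**(b)** *Let $0<s\le1$ and let $K$ be constant. If $sp<1$ or if $K$ is locally rectifiably connected, then*

$$\{\eta\in L^{p'}(\Omega;\mathbb R^q)\mid\eta(\omega)\in\mathcal N^C_K(\bar u(\omega))\text{ f.a.a. }\omega\in\Omega\}\subset\mathcal N^S_{\mathbb K}(\bar u).$$

**(c)** *Let $0<s\le1$ and let $K$ be a constant finite union of convex polyhedra. Then*

$$\mathcal T^C_{\mathbb K}(\bar u)=\{v\in X\mid v(\omega)\in\mathcal T^C_K(\bar u(\omega))\text{ q.e. on }\bar\Omega\}=\mathbb T_{\mathrm{qe}}(\bar u)$$

*and*

$$\mathcal N^S_{\mathbb K}(\bar u)=\mathcal N_{\mathbb K}(\bar u)=\mathcal N^C_{\mathbb K}(\bar u)=\mathbb T_{\mathrm{qe}}(\bar u)^\circ.$$

*Proof.* (a) Let $D$ be the set from Lemma 3.3. By Lemma 2.1 and the equivalence of norms, $\partial\operatorname{dist}_{\mathbb K}(\bar u)\subset cD$ for some $c>0$. Since $D$ is closed and convex, (2) gives

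$$\partial^C\operatorname{dist}_{\mathbb K}(\bar u)\subset cD\subset\mathcal N_{\mathbb K}(\bar u).$$

This proves one inclusion, and the other is contained in (2). The cone generated by a convex set is convex, so density follows from (1). The last assertion is part of Lemma 3.3.

(b) The set on the left is contained in $\mathbb T_{\mathrm{ae}}(\bar u)^\circ$, so Lemma 3.5 applies.

(c) Apply Lemma 2.4 to the polyhedra $P_i$ of Lemma 2.5. Let $y\in K$ and $y'\in K\cap\mathbb U_\varepsilon(y)$. Every $P_i$ that contains $y'$ also contains $\Psi_\varepsilon(y)$. Hence $\Psi_\varepsilon(y)\in K$, and (5) gives $\mathcal T^C_K(\Psi_\varepsilon(y))\subset\mathcal T^C_K(y')$.

It follows that $u_\varepsilon:=\Psi_\varepsilon\circ\bar u$ belongs to $\mathbb K$, and that each $v\in\mathbb T_{\mathrm{ae}}(u_\varepsilon)$ satisfies $(\bar u,v)\in\Gamma_\varepsilon$ a.e. The quasi-continuous function $\operatorname{dist}_{\Gamma_\varepsilon}\circ(\bar u,v)$ then vanishes q.e. This shows

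$$\mathbb T_{\mathrm{ae}}(u_\varepsilon)\subset\mathbb T_{\mathrm{qe}}(\bar u).$$

Since $K$ is locally rectifiably connected, Lemmas 3.6 and 3.5 yield

$$\mathcal N^C_{\mathbb K}(\bar u)\subset\mathbb T_{\mathrm{qe}}(\bar u)^\circ\subset\mathbb T_{\mathrm{ae}}(u_\varepsilon)^\circ\subset\mathcal N^S_{\mathbb K}(u_\varepsilon)$$

for all small $\varepsilon$. As $u_\varepsilon\to\bar u$ and the graph of $\mathcal N^S_{\mathbb K}$ is closed, we obtain $\mathbb T_{\mathrm{qe}}(\bar u)^\circ\subset\mathcal N^S_{\mathbb K}(\bar u)$. By (1), all four cones coincide. The formula for the tangent cone follows from the bipolar theorem. □

For $s=0$ and derivable images, the strong limiting normal cone is the pointwise limiting normal cone, see [Mehlitz and Wachsmuth, 2018, Lemma 3.9 of the preprint]. There, convexification comes only from weak limits, through Lyapunov's theorem. In the situations of Theorem 3.7 with $s>0$, it already takes place in norm.

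We now show that the condition $sp<1$ cannot be relaxed for general $K$.

**Proposition 3.8.** *Let $1/p\le s\le1$ and $q=3$. There are a constant, closed, derivable set $K\ni0$ and a vector $\xi\in\operatorname{conv}\mathcal N_K(0)$ such that the constant function $\xi$ belongs to $\operatorname{conv}\mathcal N^S_{\mathbb K}(0)$ but not to the weak closure of $\mathcal N_{\mathbb K}(0)$. In particular, $\mathcal N_{\mathbb K}(0)$ is neither convex nor weakly dense in $\mathcal N^C_{\mathbb K}(0)$.*

*Proof.* For $n\ge1$, let $\varepsilon_n:=1/(4n^2)$. Put $i(n):=1$ for odd $n$ and $i(n):=2$ for even $n$. Define

$$S_0:=\{y\mid y_3=0\},\qquad S_n:=\{y\mid y_3=1/n+\varepsilon_n\sin(y_{i(n)}/\varepsilon_n)\},\qquad K:=\bigcup_{n\ge0}S_n.$$

The set $K$ is closed, and the intervals $J_n:=[1/n-\varepsilon_n,1/n+\varepsilon_n]$ are disjoint. Near a point of $S_n$ with $n\ge1$, the set $K$ is a smooth surface. Moreover, $K\subset\{y_3\ge0\}$ and $\operatorname{dist}_K(y)=O(y_3^2)$ uniformly as $y_3\searrow0$. Hence $K$ is derivable.

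Let $u\in\mathbb K$. Choose a Lipschitz function $\lambda_n$ that equals $1$ on $J_n$ and vanishes at $0$ and on all other intervals. Then $\lambda_n\circ u_3\in W^{s,p}(\Omega)$ is integer-valued. Since $sp\ge1$ and $\Omega$ is connected, such a function is constant, see [Bourgain et al., 2000, Theorem B.1]. Thus $u$ takes its values in a single sheet $S_n$.

Each sheet is invariant under translations along $e_1$ or along $e_2$. Therefore every Fréchet normal $\eta=(\eta_1,\eta_2,\eta_3)$ to $\mathbb K$ satisfies $\eta_1=0$ or $\eta_2=0$. Consequently, the weak closure of $\mathcal N_{\mathbb K}(0)$ lies in the weakly closed set $\{\eta_1=0\}\cup\{\eta_2=0\}$.

On the other hand, $e_{i(n)}-e_3\in\widehat{\mathcal N}_K(e_3/n)$. Hence $e_1-e_3$ and $e_2-e_3$ belong to $\mathcal N_K(0)$. By the first part of Lemma 3.4, the corresponding constant functions belong to $\mathcal N^S_{\mathbb K}(0)$. Their midpoint $\xi$ has the required properties. □

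Below the threshold, the conclusions of Theorem 3.7(c) do not extend to arbitrary maps $K$. For $s=0$, a non-closed limiting normal cone was found by Mehlitz and Wachsmuth [2019].

**Proposition 3.9.** *Let $0<s<1/p$ and $q=3$. There is a map $K$ with closed images containing $0$ such that $\mathcal N_{\mathbb K}(0)$ is not closed. Moreover, $e_2\in\mathcal T^C_{K(\omega)}(0)$ for every $\omega$, but the constant function $e_2$ does not belong to $\mathcal T^C_{\mathbb K}(0)$.*

*Proof.* Let $T:=\{0\}\cup\{2^{-n}\mid n\ge1\}$. Put $f(0,\omega):=0$ and $f(t,\omega):=t\cos(t^{-1/s}\omega_1)$ for $t>0$, and define

$$K(\omega):=\{(t,b,f(t,\omega)b)\mid t\in T,\ b\in\mathbb R\}.$$

Fréchet normals to $K(\omega)$ at points with first coordinate $t$ are orthogonal to $(0,1,f(t,\omega))$. Hence $e_2\in\mathcal N_{K(\omega)}(0)^\circ=\mathcal T^C_{K(\omega)}(0)$. We will prove

$$\{(0,\psi,0)\mid\psi\in C_c^\infty(\Omega)\}\subset\mathcal N_{\mathbb K}(0)\subset\{\eta\in X^\star\mid\eta_2\in L^{p'}(\Omega)\}.\tag{9}$$

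The first inclusion gives $e_2\notin\mathcal T^C_{\mathbb K}(0)$. The space $C_c^\infty(\Omega)$ is dense in $W^{s,p}(\Omega)^\star$, while the compactly embedded space $L^{p'}(\Omega)$ is a proper subspace. So (9) also shows that $\mathcal N_{\mathbb K}(0)$ is not closed.

For the first inclusion, let $0<t\in T$, $h:=t^{1/s}$, and

$$\mu_t:=-t^{-1}\cos(\omega_1/h)\,\psi,\qquad\eta_t:=\big(0,\cos^2(\omega_1/h)\,\psi,\mu_t\big).$$

If $y\in K(\omega)$ and $y_1=t$, then $\eta_t(\omega)\cdot(y-te_1)=0$. All other $y\in K(\omega)$ satisfy $|y-te_1|\ge t/2$. Thus $\eta_t(\omega)\cdot(y-te_1)\le C_t|y-te_1|^p$ on $K(\omega)$, and integration gives $\eta_t\in\widehat{\mathcal N}_{\mathbb K}(te_1)$.

For $v\in W^{s,p}(\Omega)$, extend $w:=\psi v$ by zero. A shift by $\pi he_1$ reverses the sign of the cosine. The standard translation estimate in $W^{s,p}(\mathbb R^d)$ therefore gives

$$2|\langle\mu_t,v\rangle|\le t^{-1}\|w(\cdot+\pi he_1)-w\|_{L^1(\mathbb R^d)}\le Ct^{-1}h^s\|v\|_{W^{s,p}}=C\|v\|_{W^{s,p}}.$$

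For smooth $v$, the second expression is $O(h/t)$, which tends to zero with $t$. Hence $\mu_t\rightharpoonup0$ and $\eta_t\rightharpoonup(0,\psi/2,0)$ as $t\to0$. This proves the first inclusion.

For the second inclusion, let $u\in\mathbb K$ and $g(\omega):=f(u_1(\omega),\omega)$. Then $|g|\le u_1$. Distinct $t,t'\in T$ satisfy $t+t'\le3|t-t'|$, so

$$|g(\omega)-g(\omega')|\le|f(u_1(\omega),\omega)-f(u_1(\omega),\omega')|+3|u_1(\omega)-u_1(\omega')|.$$

By scaling, we have for all $t\in T$ and all $\omega$

$$\int_\Omega\frac{|f(t,\omega)-f(t,\omega')|^p}{|\omega-\omega'|^{d+sp}}\,\mathrm d\omega'\le\int_{\mathbb R^d}\frac{\min\{2,|z|\}^p}{|z|^{d+sp}}\,\mathrm dz<\infty.$$

For $\varphi\in C^\infty(\bar\Omega)$, these estimates and the product rule imply

$$\|g\varphi\|_{W^{s,p}}\le C\|\varphi\|_{L^p}+C_\varphi\|u_1\|_{W^{s,p}},$$

where neither constant depends on $u$, and $C$ does not depend on $\varphi$. The line $u+\mathbb R(0,\varphi,g\varphi)$ lies in $\mathbb K$. Hence every $\eta\in\widehat{\mathcal N}_{\mathbb K}(u)$ satisfies

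$$|\langle\eta_2,\varphi\rangle|=|\langle\eta_3,g\varphi\rangle|\le\|\eta\|_{X^\star}\big(C\|\varphi\|_{L^p}+C_\varphi\|u\|_X\big).$$

Weakly convergent sequences are bounded. Passing to the limit, we find for each $\eta\in\mathcal N_{\mathbb K}(0)$ a constant $C_\eta$ with $|\langle\eta_2,\varphi\rangle|\le C_\eta\|\varphi\|_{L^p}$ for all $\varphi\in C^\infty(\bar\Omega)$. Thus $\eta_2\in L^{p'}(\Omega)$. □

## 4 Complementarity constraints in Sobolev spaces

Let $0<s\le1$ and let $Z$ be a Banach space. For continuously Fréchet differentiable maps $f\colon Z\to\mathbb R$ and $G,H\colon Z\to W^{s,p}(\Omega)$, we study

$$\text{Minimize}\quad f(x)\quad\text{s.t.}\quad(G(x),H(x))\in\mathbb C,\tag{MPCC}$$

where

$$\begin{aligned}\Xi&:=\{(a,b)\in\mathbb R^2\mid a\ge0,\ b\le0,\ ab=0\},\\ \mathbb C&:=\{(u,w)\in W^{s,p}(\Omega;\mathbb R^2)\mid(u(\omega),w(\omega))\in\Xi\text{ f.a.a. }\omega\in\Omega\}.\end{aligned}$$

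For $s=1$ and $p=2$, this is, up to a sign, the constraint set of Clason et al. [2020]. For $u\in W^{s,p}(\Omega)$, let

$$V(u):=\{v\in W^{s,p}(\Omega)\mid v=0\text{ q.e. on }\{\omega\in\bar\Omega\mid u(\omega)=0\}\}.$$

**Definition 4.1.** *Let $\bar x$ be feasible for* (MPCC)*, and consider multipliers $\mu,\nu\in W^{s,p}(\Omega)^\star$ with*

$$0=f'(\bar x)+G'(\bar x)^\star\mu+H'(\bar x)^\star\nu.\tag{10}$$

*The point $\bar x$ is weakly stationary if* (10) *has a solution with $\mu\in V(G(\bar x))^\perp$ and $\nu\in V(H(\bar x))^\perp$. It is M-stationary if* (10) *has a solution in $\mathcal N_{\mathbb C}(G(\bar x),H(\bar x))$.*

Weak stationarity says that each multiplier vanishes where its constraint is inactive. It contains no sign condition.

**Theorem 4.2.** *For every $(u,w)\in\mathbb C$,*

$$\mathcal N^S_{\mathbb C}(u,w)=\mathcal N_{\mathbb C}(u,w)=\mathcal N^C_{\mathbb C}(u,w)=V(u)^\perp\times V(w)^\perp.$$

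*Hence M-stationarity and weak stationarity are equivalent for* (MPCC)*. This remains true if M-stationarity is defined by the strong limiting normal cone.*

*Proof.* The set $\Xi$ is a union of two rays. The cone $\mathcal T^C_\Xi(a,b)$ equals $\mathbb R\times\{0\}$ if $a>0$, equals $\{0\}\times\mathbb R$ if $b<0$, and equals $\{(0,0)\}$ at the origin. Thus $\mathbb T_{\mathrm{qe}}(u,w)=V(u)\times V(w)$, and Theorem 3.7(c) gives the claim. □

**Remark 4.3.** Let $\Omega=(0,1)$ and $s=1$, so that every point has positive capacity. Take $u(\omega)=|\omega-1/2|$ and $w=0$. By Theorem 4.2, the pair of Dirac measures $(\delta_{1/2},-\delta_{1/2})$ is a strong limiting normal, although $(1,-1)\notin\mathcal N_\Xi(0,0)$. The constant function $(1,0)$ belongs to $\mathbb T_{\mathrm{ae}}(u,w)$ but is not a Clarke tangent. So "q.e." cannot be replaced by "a.e." in Theorem 3.7(c).

In Lebesgue spaces, Mehlitz and Wachsmuth [2018] suggested the strong limiting normal cone as a way to recover the sign conditions of finite-dimensional M-stationarity. Theorem 4.2 shows that this cone carries no sign information in $W^{s,p}$ for any $s\in(0,1]$. We have not treated $s>1$, and we leave open whether the density statement holds for all constant, locally rectifiably connected sets $K$ when $1/p\le s\le1$.

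## References

I. Bárány and V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.*, 41:1–9, 1981.

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 3:1–8, 1981.

M. Biegert. The relative capacity. arXiv:0806.1417, 2008.

G. Bourdaud. Ondelettes et espaces de Besov. *Rev. Mat. Iberoamericana*, 11:477–512, 1995.

J. Bourgain, H. Brezis, and P. Mironescu. Lifting in Sobolev spaces. *J. Anal. Math.*, 80:37–86, 2000.

H. Brezis and Y. Li. Topology and Sobolev spaces. *J. Funct. Anal.*, 183:321–369, 2001.

C. Clason, Y. Deng, P. Mehlitz, and U. Prüfert. Optimal control problems with control complementarity constraints: existence results, optimality conditions, and a penalty method. *Optim. Methods Softw.*, 35:142–170, 2020. arXiv:1809.09920.

C. De Lellis and E. Spadaro. Regularity of area minimizing currents I: gradient $L^p$ estimates. *Geom. Funct. Anal.*, 24:1831–1884, 2014.

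A. Detaille. A complete answer to the strong density problem in Sobolev spaces with values into compact manifolds. Preprint, 2023.

E. Di Nezza, G. Palatucci, and E. Valdinoci. Hitchhiker's guide to the fractional Sobolev spaces. *Bull. Sci. Math.*, 136:521–573, 2012.

P. Evgeniev and M. Minkov. The Clarke tangent cone to decomposable sets in Lebesgue spaces. arXiv:2607.03195, 2026.

E. Giner. Clarke and limiting subdifferentials of integral functionals. *J. Convex Anal.*, 24, 2017.

E. Giner and J.-P. Penot. Subdifferentiation of integral functionals. *Math. Program.*, 168:401–431, 2018.

F. Harder and G. Wachsmuth. The limiting normal cone of a complementarity set in Sobolev spaces. *Optimization*, 67:1579–1603, 2018.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

P. Mehlitz and G. Wachsmuth. The limiting normal cone to pointwise defined sets in Lebesgue spaces. *Set-Valued Var. Anal.*, 26:449–467, 2018. Preprint SPP1962-004, 2016.

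P. Mehlitz and G. Wachsmuth. The weak sequential closure of decomposable sets in Lebesgue spaces and its application to variational geometry. *Set-Valued Var. Anal.*, 27:265–294, 2019.

B. S. Mordukhovich. *Variational Analysis and Generalized Differentiation I*. Springer, Berlin, 2006.

H. V. Ngai and M. Théra. Metric inequality, subdifferential calculus and applications. *Set-Valued Anal.*, 9:187–216, 2001.

L. Tartar. *An Introduction to Sobolev Spaces and Interpolation Spaces*. Springer, Berlin, 2007.

M. Warma. The fractional relative capacity and the fractional Laplacian with Neumann and Robin boundary conditions on open sets. *Potential Anal.*, 42:499–547, 2015.
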